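# HOW MUCH CAN RANDOMIZATION HELP REAL-VALUED BASIS PURSUIT IN COMPLEX-VALUED SPARSE RECOVERY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A complex-valued sparse recovery problem can be handed to a real-valued solver by separating real and imaginary parts. Real Basis Pursuit (BP) is then known to recover every solution with fewer than $c(1+M^{-1})$ nonzero entries for $c=1/4$, where $M$ is the mutual coherence. Complex BP allows $c=1/2$. This paper determines the best asymptotic constant $c$ over all linear changes of variables that use twice as many real unknowns as there are complex ones and are chosen without seeing the system. It is $\sqrt2-1$ for deterministic changes of variables and $\pi/(\pi+4)$ for randomized ones. The randomized guarantee holds with high probability for each fixed system, as the sparsity $k$ grows, if the number of columns is subexponential in $k$. The matching counterexamples have at least $k^{15}$ columns. The constants are also found when "twice" is replaced by any larger fixed integer factor, and all of them are below $1/2$.

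The randomized constant is attained by giving each unknown its own random phase. With these phases, real Orthogonal Matching Pursuit reaches every $c<1/2$, with probability tending to one as $k$ grows. The remaining loss is therefore due to BP.

## 1. INTRODUCTION

Let $\mathbf A$ be a complex $n\times m$ matrix with $m>n$, whose columns $\mathbf a_j$ have unit $\ell^2$ norm. Suppose that the system

$$\mathbf{As}=\mathbf x \tag{1}$$

has a solution $\mathbf s^*$ whose number of nonzero entries, $\|\mathbf s^*\|_0$, is small. Let $M=M(\mathbf A)\triangleq\max_{j\ne j'}|\mathbf a_j^H\mathbf a_{j'}|$ be the mutual coherence. Complex BP minimizes $\sum_j|s_j|$ over the solutions of (1), and has the following guarantee [2, 3].

**Theorem 1.** If $\|\mathbf s^*\|_0<\frac12(1+M^{-1})$, then complex BP recovers $\mathbf s^*$.

Complex Orthogonal Matching Pursuit (OMP) has the same guarantee [4]. No algorithm improves the constant $1/2$, since at this sparsity two solutions may coexist [5].

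Sharif-Nassab, Kharratzadeh, Babaie-Zadeh and Jutten [1] proposed to solve (1) by running a real-valued algorithm on the real and imaginary parts. For $\ell^0$ minimization, their guarantee for this splitting covers half of the uniqueness range, and they restored the whole range by multiplying $\mathbf x$ by one random phase. For real BP, which is a linear program, they proved:

**Theorem 2** [1, Theorem 5]**.** If $\|\mathbf s^*\|_0<\frac14(1+M^{-1})$, then real BP on the split system recovers $\mathbf s^*$.

Can randomization, perhaps combined with a better change of variables, remove this loss too? We show that it removes only part of it. For an integer $d\ge2$, put

$$\psi\triangleq\frac{\pi}{2d},\qquad \kappa\triangleq\frac{\tan\psi}{\psi},\qquad c_d^{\rm det}\triangleq\frac1{1+\sec\psi},\qquad c_d^{\rm ran}\triangleq\frac1{1+\kappa}.$$

Consider all substitutions $\mathbf s=\mathbf{Bt}$ with at most $dm$ real unknowns $\mathbf t$, where $\mathbf B$ is chosen without seeing $\mathbf A$ or $\mathbf x$. The matrix $\mathbf B$ may mix and weight the coordinates arbitrarily. We prove that the best constant for real BP is $c_d^{\rm det}$ if $\mathbf B$ is deterministic and $c_d^{\rm ran}$ if it is random. The guarantees (Theorem 3) and the lower bounds (Theorem 4) match when the sparsity $k$ tends to infinity with $m\ge k^{15}$ and $\log m=o(k)$.

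| Real unknowns | Deterministic | Randomized |
|---|---|---|
| $2m$ | $\sqrt2-1\approx0.414$ | $\pi/(\pi+4)\approx0.440$ |
| $3m$ | $0.464$ | $0.476$ |
| $4m$ | $0.480$ | $0.487$ |

In contrast, real OMP with $2m$ unknowns and independent random phases reaches every constant below $1/2$, with probability tending to one on each fixed system (Theorem 5).

We know of no published improvement of Theorem 2. The block-sparse analysis of [6] gives the same $1/4$ when the pairing of the unknowns is ignored. Optimal convex regularizers are studied in [7], for restricted isometry criteria and with no limit on the number of atoms. Replacing the modulus by a polygonal norm, at the price of a factor $\sqrt2$ or $\sec\psi$, is classical in complex Chebyshev approximation [8, 9]. Theorem 3 combines this idea with the dual certificate of Fuchs and Tropp [10, 11] and with Hoeffding's inequality, which is used similarly for random signals in [12]. The main contribution here is the lower bound against arbitrary random $\mathbf B$.

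Section 2 defines the reductions and proves the guarantees for BP. Section 3 proves the lower bounds, and Section 4 treats OMP.

## 2. THE REDUCTIONS

### 2.1. Main idea

We regard $\mathbb C^m$, and also $\mathbb C$, as a real Euclidean space with $\langle\mathbf u,\mathbf v\rangle\triangleq\operatorname{Re}(\mathbf u^H\mathbf v)$. Subspaces, dimensions and orthogonal projectors $P_W$ refer to this real structure.

**Definition 1.** A *reduction with $N$ unknowns* is a matrix $\mathbf B=[\mathbf b_1,\dots,\mathbf b_N]\in\mathbb C^{m\times N}$ with $\mathbf B\mathbb R^N=\mathbb C^m$. It replaces (1) by the real system

$$\begin{bmatrix}\operatorname{Re}(\mathbf{AB})\\ \operatorname{Im}(\mathbf{AB})\end{bmatrix}\mathbf t=\begin{bmatrix}\operatorname{Re}\mathbf x\\ \operatorname{Im}\mathbf x\end{bmatrix}, \tag{2}$$

and maps a solution $\mathbf t$ back to $\mathbf s=\mathbf{Bt}$. A *randomized reduction* draws $\mathbf B$ from a distribution that may depend on the dimensions and the sparsity, but not otherwise on $\mathbf A$ or $\mathbf x$.

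Minimizing $\|\mathbf t\|_1$ subject to (2) amounts to solving

$$\min\{\|\mathbf s\|_{\mathbf B}:\mathbf{As}=\mathbf x\},\qquad \|\mathbf s\|_{\mathbf B}\triangleq\min\{\|\mathbf t\|_1:\mathbf t\in\mathbb R^N,\ \mathbf{Bt}=\mathbf s\}. \tag{3}$$

We say that BP *succeeds* if $\mathbf s^*$ is the unique minimizer of (3).

The two approaches of [1] are $\mathbf B=[\mathbf I,\ \mathrm i\mathbf I]$ and $\mathbf B=\alpha^{-1}[\mathbf I,\ \mathrm i\mathbf I]$, with $\alpha$ uniform on the unit circle. The following example shows that the second cannot pass the constant $\sqrt2-1$.

**Example 1.** Let $(\sqrt2-1)m<k<m$. Put $v_j=e^{\mathrm i\pi/4}$ for $j\le k$ and $v_j=1$ for $j>k$. The matrix $(m\mathbf I-\mathbf{vv}^H)/(m-1)$ is the Gram matrix of an $(m-1)\times m$ matrix $\mathbf A$ with $\mathbf{Av}=\mathbf 0$ and $1+M^{-1}=m$. Let $\mathbf s^*$ be the indicator vector of $\{1,\dots,k\}$.

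If $\alpha\notin\{\pm1,\pm\mathrm i\}$, choose $\zeta\in\{\pm1,\pm\mathrm i\}$ so that $\zeta e^{\mathrm i\pi/4}$ lies in the quadrant of $\alpha$. For small $\eta>0$,

$$\|\mathbf s^*-\eta\alpha^{-1}\zeta\mathbf v\|_{\mathbf B}=\|\mathbf s^*\|_{\mathbf B}-\eta\big(\sqrt2\,k-(m-k)\big)<\|\mathbf s^*\|_{\mathbf B}.$$

So BP fails with probability one.

### 2.2. A modified reduction

In Example 1, all entries on the support lose the factor $\sqrt2$ together. Separate phases replace this worst case by an average.

**Definition 2.** For phases $\alpha_1,\dots,\alpha_m$ on the unit circle, the *polygonal reduction* has the $dm$ columns $\alpha_je^{\mathrm i\pi l/d}\mathbf e_j$, where $1\le j\le m$, $0\le l<d$, and $\mathbf e_j$ is the $j$th coordinate vector.

For $d=2$, this means multiplying $\mathbf a_j$ by $\alpha_j$, splitting as in [1], and multiplying the $j$th entry of the answer by $\alpha_j$.

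**Theorem 3.** Let $\|\mathbf s^*\|_0\le k$, and use the polygonal reduction.

(a) If $k<c_d^{\rm det}(1+M^{-1})$, then BP succeeds for every choice of phases.

(b) If $k\le(1-\epsilon)c_d^{\rm ran}(1+M^{-1})$ with $0<\epsilon<1$, and the phases are independent and uniform, then BP succeeds with probability at least $1-4me^{-\epsilon^2k/8}$.

The proof uses a standard estimate. Let $S$ be the support of $\mathbf s^*$, and put

$$\mathbf G\triangleq\mathbf A_S^H\mathbf A_S,\qquad\beta\triangleq\frac{M}{1-(k-1)M}.$$

For $0<c<1$, the condition $k\le c(1+M^{-1})$ gives $0<k\beta\le c/(1-c)$, and likewise with strict inequalities.

**Lemma 1.** If $(k-1)M<1$, then $\mathbf G$ is invertible. Moreover, all entries of $\mathbf H\triangleq\mathbf I-\mathbf G^{-1}$ and of $\mathbf w_j\triangleq\mathbf G^{-1}\mathbf A_S^H\mathbf a_j$, $j\notin S$, have modulus at most $\beta$.

*Proof.* The absolute row sums of $\mathbf G-\mathbf I$ are at most $(k-1)M$. By the Neumann series, $\mathbf G^{-1}$ exists and has absolute row sums at most $1/(1-(k-1)M)$. Apply it to $\mathbf A_S^H\mathbf a_j$ and to the columns of $\mathbf G-\mathbf I$, whose entries have modulus at most $M$. □

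*Proof of Theorem 3.* Here $\|\mathbf s\|_{\mathbf B}$ is a sum of planar norms of the $s_j$. The unit ball of the $j$th norm is a regular $2d$-gon inscribed in the unit circle. Its polar is a regular $2d$-gon circumscribed about that circle, with vertices of modulus $\sec\psi$. For $j\in S$, let $\sigma_j$ be a vertex of the polar that maximizes $\langle\sigma_j,s_j^*\rangle$.

Put $\mathbf y\triangleq\mathbf A^H\mathbf A_S\mathbf G^{-1}\boldsymbol\sigma$. Then $\mathbf y_S=\boldsymbol\sigma$, and $y_j=\mathbf w_j^H\boldsymbol\sigma$ for $j\notin S$. It suffices to show that $|y_j|<1$ for all $j\notin S$. Indeed, every other solution $\mathbf s$ has a nonzero entry outside $S$, so that

$$\|\mathbf s\|_{\mathbf B}>\langle\mathbf y,\mathbf s\rangle=\langle\mathbf y,\mathbf s^*\rangle=\|\mathbf s^*\|_{\mathbf B}.$$

In case (a), Lemma 1 gives $|y_j|\le k\beta\sec\psi<1$.

In case (b), $\sigma_j=\sec\psi\;e^{\mathrm i\theta_j}s_j^*/|s_j^*|$, with the $\theta_j$ independent and uniform on $[-\psi,\psi]$. Hence $|\mathbb E\sigma_j|=\kappa$, and for $j\notin S$ we get $|\mathbb Ey_j|\le\kappa k\beta\le1-\epsilon$. The real and imaginary parts of $y_j$ are each sums of at most $k$ independent terms of magnitude at most $\sqrt2\beta\le\sqrt2/k$. By Hoeffding's inequality, each deviates from its mean by $\epsilon/\sqrt2$ or more with probability at most $2e^{-\epsilon^2k/8}$. A union bound finishes the proof. □

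## 3. THE LIMIT OF RECOVERY BASED ON REAL-VALUED BP

Could another reduction of the same size do better? The next theorem excludes this. Since it has $c<1/2$, complex BP solves all of its systems.

**Theorem 4.** Fix an integer $d\ge2$ and $0<c<1/2$. Let $k\to\infty$, let $m=m(k)\ge k^{15}$, and put

$$n\triangleq k+\lceil Ck^2\log m\rceil,\qquad C\triangleq\frac{4(1-c)^2}{c^2(1-2c)^2}.$$

Call $(\mathbf A,\mathbf s^*)$ *admissible* if $\mathbf A$ is $n\times m$ with unit columns, $M(\mathbf A)=c/k$, and $\|\mathbf s^*\|_0=k$. Let $\mathbf x=\mathbf{As}^*$.

(a) If $c>c_d^{\rm ran}$, there is a random admissible pair for which

$$\sup_{\mathbf B}\ \mathbb P\{\mathbf s^*\text{ is a minimizer of (3)}\}\to0,$$

where $\mathbf B$ ranges over all reductions with at most $dm$ unknowns. Consequently, every randomized reduction of this size has a fixed admissible pair on which BP succeeds with probability $o(1)$.

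(b) If $c>c_d^{\rm det}$ and $k$ is large enough, every reduction with at most $dm$ unknowns has an admissible pair for which $\mathbf s^*$ is not a minimizer of (3).

The proof assigns a scale to an arbitrary $\mathbf B$. On this scale, the optimal value of (3) is at most about $k(1-c)/c$. In case (a), the vector $\mathbf s^*$ costs at least about $k\kappa$, because a typical coordinate is served by only $d$ columns of $\mathbf B$.

It is enough to treat an arbitrary sequence of reductions, one for each $k$. We write $X=O_P(a)$ if $X/a$ is bounded in probability, and $X=o_P(a)$ if $X/a\to0$ in probability.

### 3.1. The hard systems

Let $M=c/k$. Then $k\beta\le c/(1-c)$ and $k\beta\to c/(1-c)$.

Choose real unit vectors $\mathbf v_1,\dots,\mathbf v_k$, supported on the first $k$ coordinates of $\mathbb C^n$, with pairwise inner products $-M$. They exist because $(k-1)M<1$. Their sum $\mathbf x$ satisfies

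$$\beta\,\mathbf v_l^H\mathbf x=M,\qquad\beta^2\|\mathbf x\|_2^2=k\beta M.$$

Choose also unit vectors $\mathbf g_1,\dots,\mathbf g_m$, supported on the other $n-k$ coordinates, with pairwise correlations at most $\mu\triangleq M(1-2c)/(1-c)$ in magnitude. Normalized random sign vectors violate this with probability at most $m(m-1)e^{-(n-k)\mu^2/2}<1$, so such vectors exist.

Let $\mathbf s^*$ have support $S=\{j_1<\dots<j_k\}$ and nonzero entries of modulus one. It will be chosen in Section 3.4. Let $\boldsymbol\omega\in\mathbb C^m$ have independent entries, uniform on the unit circle and independent of $\mathbf s^*$. Define

$$\mathbf a_{j_l}\triangleq\overline{s^*_{j_l}}\,\mathbf v_l,\qquad\mathbf a_j\triangleq\overline{\omega_j}\,\beta\mathbf x+\sqrt{1-k\beta M}\;\mathbf g_j\quad(j\notin S).$$

The columns have unit norm, and $\mathbf{As}^*=\mathbf x$. A column in $S$ has correlation of magnitude exactly $M$ with every other column. Two columns outside $S$ have correlation at most $k\beta M+\mu\le M$. So the pair is admissible.

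Let $Y$ be the sum of the space of vectors supported on $S$ and the space $\{(\mathbf g_j^H\boldsymbol\lambda)_{j\le m}:\boldsymbol\lambda\in\mathbb C^n\}$. Then $\dim Y\le2n$, the space $Y$ does not depend on $\boldsymbol\omega$, and

$$\mathbf A^H\boldsymbol\lambda\in\gamma\boldsymbol\omega+Y,\qquad\text{where }\gamma=\beta\,\mathbf x^H\boldsymbol\lambda. \tag{4}$$

### 3.2. The scale of a reduction

A few exceptional columns or rows of $\mathbf B$ may be arbitrarily large, so we first set them aside. Put $r\triangleq4n$ and $K\triangleq r^4$. Since $m\ge k^{15}$,

$$k^6r^4=O(m^{14/15}\log^4m)=o(m). \tag{5}$$

As in Auerbach's classical lemma, choose $r$ columns of $\mathbf B$ that span a parallelepiped of maximal $r$-dimensional volume. Let $W$ be their span. Let $\delta>0$ be the smallest distance from one of them to the span of the other $r-1$. Put $\mathbf f_p\triangleq\mathbf b_p-P_W\mathbf b_p$ for every $p$.

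Call $\mathbf y$ *feasible* if $|\langle\mathbf y,\mathbf b_p\rangle|\le1$ for all $p$. Then

$$\|\mathbf f_p\|_2\le\delta\ \text{ for all }p,\qquad\|P_W\mathbf y\|_2\le r/\delta\ \text{ for all feasible }\mathbf y. \tag{6}$$

If the first bound failed, exchanging the column that attains $\delta$ for $\mathbf b_p$ would increase the volume. For the second, expand $P_W\mathbf y$ in the basis of $W$ dual to the chosen columns. The coefficients have magnitude at most $1$, and the dual vectors have length at most $1/\delta$.

Next, for $l=1,\dots,K$ in turn, choose a column index $p_l$ and a two-element set $J_l\subset\{1,\dots,m\}$, disjoint from the earlier sets, so as to maximize $\sum_{j\in J_l}|f_{p_l}(j)|$. Column indices may repeat. These maxima are nonincreasing. Let $\rho$ be the last one, and put $F\triangleq\bigcup_lJ_l$.

Multiplying $\mathbf B$ by a positive number does not change the minimizers of (3). So we may assume that

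$$\max(\rho,\ \delta/r)=1. \tag{7}$$

For all $p$, we then have

$$\|\mathbf f_p\|_2\le r,\qquad|f_p(j)|+|f_p(j')|\le1\quad\text{for distinct }j,j'\notin F. \tag{8}$$

### 3.3. The optimal value is small

**Lemma 2.** The optimal value of (3) is at most $(1+o_P(1))/\beta$, uniformly in $\mathbf s^*$.

*Proof.* Fix $\mathbf s^*$. By linear programming duality, the value is the maximum of $\langle\boldsymbol\lambda,\mathbf x\rangle$ over all $\boldsymbol\lambda$ with $\mathbf A^H\boldsymbol\lambda$ feasible. By (4), it suffices to prove that $|\gamma|\le1+o_P(1)$, simultaneously for all feasible vectors $\mathbf y=\gamma\boldsymbol\omega+\mathbf y'$ with $\mathbf y'\in Y$.

*Step 1: a rough bound.* Let $P$ project onto $W\cap Y^\perp$, which has dimension $r'\ge r/2$. Consider the real quadratic form $q(\gamma)\triangleq\|P(\gamma\boldsymbol\omega)\|_2^2$ on $\mathbb C$. For fixed $|\gamma|=1$, it has the distribution of

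$$\sum_j\omega_j^TP_{jj}\omega_j+2\sum_{j<j'}\omega_j^TP_{jj'}\omega_{j'},$$

where $\omega_j$ is viewed in $\mathbb R^2$ and the $P_{jj'}$ are $2\times2$ blocks. The mean is $r'/2$. The terms are pairwise uncorrelated, so the variance is at most $2\|P\|_{\rm Frob}^2=2r'$.

Thus $q(\gamma)/r'\to1/2$ in probability at $\gamma=1,\mathrm i,e^{\mathrm i\pi/4}$. These three values determine the form. Hence, with probability tending to one, $q(\gamma)\ge|\gamma|^2$ for all $\gamma$. Since $P\mathbf y=P(\gamma\boldsymbol\omega)$, (6) then gives

$$|\gamma|\le r/\delta. \tag{9}$$

If $\delta=r$, the lemma follows. By (7), we may now assume that $\rho=1$.

*Step 2: the selected constraints.* Write $\xi_l\triangleq\boldsymbol\omega^H\mathbf f_{p_l}=\xi_l'+\xi_l''$, where $\xi_l'$ is the contribution of the two coordinates in $J_l$. Feasibility implies that

$$\operatorname{Re}(\bar\gamma\xi_l)+u_l\in[-1,1],\qquad u_l\triangleq\langle\mathbf y',\mathbf f_{p_l}\rangle+\langle P_W\mathbf y,\mathbf b_{p_l}\rangle. \tag{10}$$

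The vector $\mathbf u$ lies in a subspace $U\subset\mathbb R^K$ that does not depend on $\boldsymbol\omega$ and has dimension at most $2n+r\le2r$. Also, $\mathbb E\|\boldsymbol\xi\|_2^2\le K\delta^2$ by (6). So (9) and (10) give $\|\mathbf u\|_2=O_P(r\sqrt K)$, uniformly in $\mathbf y$.

*Step 3: averaging the constraints with signs.* Fix $0<\eta<\pi/4$ and an angle $\phi$. For each $l$, consider the two numbers $\overline{\omega_j}\,e^{\mathrm i\arg f_{p_l}(j)}$, $j\in J_l$, with $\arg0=0$. Set $\tau_l=1$ if both lie within angle $\eta$ of $e^{\mathrm i\phi}$. Set $\tau_l=-1$ if both lie within angle $\eta$ of $-e^{\mathrm i\phi}$. Otherwise set $\tau_l=0$.

The $\tau_l$ are independent with mean zero, and $\|\boldsymbol\tau\|_1/K\to2(\eta/\pi)^2$ in probability. If $\gamma$ lies within angle $\eta$ of $e^{\mathrm i\phi}$, then $\rho=1$ gives

$$\sum_l\tau_l\operatorname{Re}(\bar\gamma\xi_l')\ge\|\boldsymbol\tau\|_1\,|\gamma|\cos2\eta. \tag{11}$$

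The other contributions are negligible. First, $\mathbb E\|P_U\boldsymbol\tau\|_2^2\le2r$, so

$$|\boldsymbol\tau^T\mathbf u|\le\|P_U\boldsymbol\tau\|_2\|\mathbf u\|_2=O_P(r^{3/2}\sqrt K)=o_P(K).$$

Second,

$$\sum_l\tau_l\xi_l''=\sum_l\sum_{j\notin J_l}f_{p_l}(j)\,\tau_l\overline{\omega_j}.$$

For distinct index pairs in this sum, the variables $\tau_l\overline{\omega_j}$ and $\tau_{l'}\overline{\omega_{j'}}$ are orthogonal in $L^2$ unless $j\in J_{l'}$ and $j'\in J_l$. Each variable is therefore non-orthogonal to at most two others. So the sum has second moment at most $3K\delta^2$. By (9), its product with $\bar\gamma$ is $O_P(r\sqrt K)=o_P(K)$.

Multiply (10) by $\tau_l$ and sum over $l$. With (11), this yields

$$\|\boldsymbol\tau\|_1\ge\|\boldsymbol\tau\|_1\,|\gamma|\cos2\eta-o_P(K).$$

A fixed finite number of angles $\phi$ covers all $\gamma$. Hence $|\gamma|\le\sec2\eta+o_P(1)$, uniformly in $\mathbf y$. Since $\eta$ is arbitrary, the lemma follows. □

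### 3.4. The sparse solution is expensive

For $j\notin F$, define a planar convex set and its support function by

$$Q_j\triangleq\{z\in\mathbb C:\ |z|\le2,\ |\langle z,f_p(j)\rangle|\le1\text{ for all }p\},\qquad\nu_j(s)\triangleq\max_{z\in Q_j}\langle z,s\rangle.$$

Put $\nu_j\triangleq0$ for $j\in F$. The next lemma bounds $\|\mathbf s^*\|_{\mathbf B}$ from below by a sum over coordinates, even if $\mathbf B$ mixes them.

**Lemma 3.** Fix $T\subset\{1,\dots,m\}$ with $|T|\ge m/(2d+2)$, and let $S$ be a uniformly random $k$-subset of $T$. For any choice of unit-modulus entries on $S$,

$$\|\mathbf s^*\|_{\mathbf B}\ge\sum_{j\in S}\nu_j(s_j^*)-o_P(k).$$

*Proof.* Fix $\eta>0$, and call an entry *visible* if its modulus exceeds $\eta/k$. By (8), each $\mathbf f_p$ has at most $r^2k^2/\eta^2$ visible entries. The probability that some $\mathbf f_p$ has two visible entries in $S$ is at most

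$$dm\,(r^2k^2/\eta^2)^2\,(k/|T|)^2=O(k^6r^4/m).$$

The probability that $S$ meets $F$ is $O(kK/m)$. Both tend to zero by (5), so assume that neither event occurs.

Let $\mathbf z$ be supported on $S$, with $z_j\in Q_j$ attaining $\nu_j(s_j^*)$. For every $p$,

$$|\langle\mathbf z-P_W\mathbf z,\mathbf b_p\rangle|=|\langle\mathbf z,\mathbf f_p\rangle|\le1+2\eta,$$

because a visible entry contributes at most $1$ and each other entry at most $2\eta/k$. Therefore

$$(1+2\eta)\|\mathbf s^*\|_{\mathbf B}\ge\langle\mathbf z-P_W\mathbf z,\mathbf s^*\rangle\ge\sum_{j\in S}\nu_j(s_j^*)-2\sqrt k\,\|P_W\mathbf s^*\|_2.$$

If $\mathbf o_1,\dots,\mathbf o_r$ is an orthonormal basis of $W$, the Cauchy–Schwarz inequality gives

$$\|P_W\mathbf s^*\|_2^2\le k\sum_{l=1}^r\sum_{j\in S}|o_l(j)|^2.$$

The right side has mean at most $k^2r/|T|\to0$. Since $0\le\nu_j(s_j^*)\le2$ and $\eta$ is arbitrary, the lemma follows. □

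For $j\notin F$, let $d_j$ be the number of indices $p$ with $|f_p(j)|>1/2$. By (8), each $p$ is counted for at most one $j$. So

$$\sum_{j\notin F}d_j\le dm. \tag{12}$$

**Lemma 4.** Let $j\notin F$, and put $\Delta\triangleq\sec^2\psi-\kappa>0$. The mean of $\nu_j$ over the unit circle is at least $\sec^2\psi-\Delta d_j/d$. If $d_j\le d$, its maximum over the unit circle is at least $\sec\psi$.

*Proof.* Constraints with $|f_p(j)|\le1/2$ already follow from $|z|\le2$. If $d_j=0$, then $\nu_j=2\ge\sec^2\psi$ on the unit circle, and both claims hold.

Otherwise, the remaining $d_j$ constraints are symmetric strips. They contain the unit disc, by (8). Narrow each strip until it touches the unit circle, obtaining a set $Q\subset Q_j$. The $2d_j$ points of contact, counted with multiplicity, cut the circle into arcs of angles $2\theta_l$, where $0\le\theta_l\le\pi/2$ and $\sum_l\theta_l=\pi$.

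In the sector of the $l$th arc, the boundary of $Q$ has length $2\Lambda(\theta_l)$, where

$$\Lambda(\theta)\triangleq\begin{cases}\tan\theta,&\theta\le\pi/3,\\ \sqrt3+2(\theta-\pi/3),&\theta>\pi/3.\end{cases}$$

Since $\sec^2\psi\le2$, the slope of $\Lambda$ is at most $\sec^2\psi$ to the left of $\psi$ and at least $\sec^2\psi$ to its right. Hence $\Lambda(\theta)\ge\tan\psi+(\theta-\psi)\sec^2\psi$. By Cauchy's perimeter formula, the mean of the support function of $Q$ is its perimeter divided by $2\pi$, that is,

$$\frac1\pi\sum_l\Lambda(\theta_l)\ge\sec^2\psi-\frac{2d_j}{\pi}(\psi\sec^2\psi-\tan\psi)=\sec^2\psi-\frac{\Delta d_j}{d}.$$

If $d_j\le d$, then some $\theta_l\ge\psi$. On the bisector of that sector, $Q$ contains a point of modulus $\sec\psi$. □

*Proof of Theorem 4.* By Lemma 2, the optimal value of (3) is at most

$$\Big(\frac{1-c}{c}+o_P(1)\Big)k. \tag{13}$$

(a) Let $S$ be a uniformly random $k$-subset of $\{1,\dots,m\}$, and give $\mathbf s^*$ independent uniform phases on $S$. The resulting distribution of $(\mathbf A,\mathbf s^*)$ does not depend on $\mathbf B$.

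By Lemma 4 and (12), the mean of $\nu_j(s)$ for a uniform index $j$ and a uniform phase $s$ is at least

$$(1-2K/m)\sec^2\psi-\Delta=\kappa-o(1).$$

Since $k^2=o(m)$, a sample of $k$ independent uniform indices has no repetition with probability tending to one. We may thus apply Chebyshev's inequality to $k$ independent terms in $[0,2]$. Together with Lemma 3, this gives $\|\mathbf s^*\|_{\mathbf B}\ge(\kappa-o_P(1))k$.

The assumption $c>c_d^{\rm ran}$ means that $\kappa>(1-c)/c$. So $\|\mathbf s^*\|_{\mathbf B}$ exceeds (13) with probability tending to one. The statement on randomized reductions follows by averaging over $\mathbf B$ and exchanging the two averages, as in Yao's principle.

(b) Let $T\triangleq\{j\notin F:d_j\le d\}$. By (12), for large $k$,

$$|T|\ge\frac m{d+1}-2K\ge\frac m{2d+2}.$$

Draw $S$ uniformly from the $k$-subsets of $T$, and let $s_j^*$ maximize $\nu_j$ on the unit circle for $j\in S$. Lemmas 3 and 4 give $\|\mathbf s^*\|_{\mathbf B}\ge(\sec\psi-o_P(1))k$. The assumption $c>c_d^{\rm det}$ means that $\sec\psi>(1-c)/c$. Comparing with (13), we see that for large $k$ some outcome is the required pair. □

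**Remark 1.** Theorem 4 concerns the reductions of Definition 1. It does not cover a matrix $\mathbf B$ computed from $\mathbf A$ or $\mathbf x$, or further processing of the output of BP. Nor does it cover linear programs with auxiliary constraints, such as the polyhedral approximations of the second-order cone in [13].

## 4. RECOVERY BASED ON REAL-VALUED OMP

At each iteration, real OMP selects a column whose correlation with the residual is largest in magnitude. It then fits all selected columns by least squares, and it stops when the residual is zero.

**Theorem 5.** For every $0<\epsilon<1$ there is a constant $C_\epsilon$ with the following property. Suppose that $\|\mathbf s^*\|_0\le k\le\frac{1-\epsilon}2(1+M^{-1})$. Use the polygonal reduction with $d=2$ and independent uniform phases. Then real OMP on (2) recovers $\mathbf s^*$ within $2k$ iterations, with probability at least $1-C_\epsilon ke^{-\epsilon^2k/4}$.

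The reason is that OMP has already removed every real coordinate lying above its current largest correlation. To express this, let $\Phi(\zeta)$ be the modulus of the number obtained from $\zeta\in\mathbb C$ by zeroing each of its two real coordinates that exceeds $1$ in magnitude. Although $\Phi$ can be as large as $\sqrt2$, its average over a random phase is at most $1$.

**Lemma 5.** For each $\epsilon>0$ there is a Lipschitz function $\Psi$ with $\Phi\le\Psi\le\sqrt2$, such that $\Psi(\zeta)=1$ for $|\zeta|\ge3$ and the mean of $\Psi$ on every circle centered at $0$ is at most $1+\epsilon/4$.

*Proof.* We have $\Phi(\zeta)\le1$ if $|\zeta|\le1$ or $|\zeta|>\sqrt2$. On the circle of radius $\sec\phi$, where $0\le\phi\le\pi/4$, the mean of $\Phi$ is

$$\frac{4\sec\phi}{\pi}\Big(\int_0^\phi\sin\theta\,d\theta+\frac\pi4-\phi\Big)=\sec\phi\,\Big(1-\frac4\pi(\phi-1+\cos\phi)\Big).$$

This is at most $1$, because $\phi-1+\cos\phi\ge\phi/2\ge1-\cos\phi$.

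So the upper semicontinuous function $\Phi_0\triangleq\max(\Phi,\mathbf 1_{\{|\zeta|\ge2\}})$ has all its circular means at most $1$. For $L\ge1$, put

$$\Phi_L(\zeta)\triangleq\sup_{\zeta'}\big(\Phi_0(\zeta')-L|\zeta-\zeta'|\big).$$

These functions are $L$-Lipschitz, are at most $\sqrt2$, equal $1$ for $|\zeta|\ge3$, and decrease to $\Phi_0$ as $L\to\infty$. The maximum of $1$ and the circular mean of $\Phi_L$ is continuous in the radius and decreases to $1$. By Dini's theorem, this convergence is uniform for radii in $[0,3]$. Take $\Psi=\Phi_L$ with $L$ large. □

*Proof of Theorem 5.* We may assume that $\mathbf s^*\ne\mathbf 0$. The hypothesis gives $k\beta\le1-\epsilon$. The columns of (2) are the unit vectors $\alpha_j\mathbf a_j$ and $\mathrm i\alpha_j\mathbf a_j$, viewed as real vectors.

Suppose that all columns selected so far have $j\in S$, and that the residual $\mathbf r$ is nonzero. Restrict $\mathbf s^*$ and the current estimate $\hat{\mathbf s}$ to $S$, and put

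$$\mathbf z\triangleq\mathbf A_S^H\mathbf r=\mathbf G(\mathbf s^*-\hat{\mathbf s}).$$

The two correlations at $j\in S$ are the real coordinates of $\overline{\alpha_j}z_j$. Let $h>0$ be the largest magnitude among all of them. For $j\notin S$, Lemma 1 gives $|\mathbf a_j^H\mathbf r|=|\mathbf w_j^H\mathbf z|\le\beta\|\mathbf z\|_1$. So OMP selects a new column with $j\in S$, provided that

$$\|\mathbf z\|_1\le(1+\epsilon)kh. \tag{14}$$

We find one event on which (14) holds at every such iteration.

At a selected column, the corresponding coordinate of $\overline{\alpha_j}z_j$ is zero. At an unselected column, the coordinate of $\overline{\alpha_j}\hat s_j$ is zero. There the coordinate of $\overline{\alpha_j}z_j$ equals that of $\overline{\alpha_j}(\hat s_j+z_j)$, and it has magnitude at most $h$. Since $\hat{\mathbf s}+\mathbf z=\mathbf s^*+\mathbf{Hz}$, we obtain

$$\frac{\|\mathbf z\|_1}{h}\le\sum_{j\in S}\Psi\Big(\overline{\alpha_j}\,\frac{s_j^*+(\mathbf{Hz})_j}{h}\Big). \tag{15}$$

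Both $\mathbf z$ and $h$ depend on the phases, so we approximate them by elements of fixed finite sets. Let $L\ge1$ be a Lipschitz constant of $\Psi$, and put $\eta\triangleq\epsilon/(8L)$.

The vector $\mathbf{Hz}/h$ belongs to $V\triangleq\{\mathbf{Hu}:\|\mathbf u\|_\infty\le\sqrt2\}$. By Lemma 1, the entries of $\mathbf H$ have modulus at most $1/k$. Hence the entries of vectors in $V$ have modulus at most $\sqrt2$, and $\|\mathbf H\|_{\rm Frob}\le1$. At most $16/\eta^2$ singular values of $\mathbf H$ exceed $\eta/4$. So $V$ lies within distance $\eta\sqrt{2k}/4$ of a ball of radius $\sqrt{2k}$ in a subspace of dimension $O_\epsilon(1)$.

It follows that $O_\epsilon(1)$ Euclidean balls of radius $\eta\sqrt k/2$ cover $V$. Choosing a point of $V$ in each gives a fixed set $V_0\subset V$ of size $O_\epsilon(1)$. Some $\mathbf v\in V_0$ then satisfies $\|\mathbf{Hz}/h-\mathbf v\|_1\le\eta k$.

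Next, let

$$\Theta\triangleq\{l\eta/|s_j^*|:\ j\in S,\ l=0,1,\dots,\lceil5/\eta\rceil\},$$

and let $\theta$ be its largest element not exceeding $1/h$. For each $j\in S$, either $|s_j^*|(1/h-\theta)\le\eta$ or $\theta|s_j^*|\ge5$. In the second case, both $s_j^*/h+v_j$ and $\theta s_j^*+v_j$ have modulus at least $3$, where $\Psi$ is constant. Thus (15) gives

$$\frac{\|\mathbf z\|_1}{h}\le\sum_{j\in S}\Psi\big(\overline{\alpha_j}(\theta s_j^*+v_j)\big)+2L\eta k,\qquad 2L\eta=\epsilon/4.$$

For a fixed pair $(\theta,\mathbf v)$, the terms of this sum are independent, lie in $[0,\sqrt2]$, and have means at most $1+\epsilon/4$. By Hoeffding's inequality, the sum exceeds $(1+3\epsilon/4)k$ with probability at most $e^{-\epsilon^2k/4}$. There are $O_\epsilon(k)$ pairs in $\Theta\times V_0$.

Outside the union of these events, (14) holds at every iteration. The residual then vanishes after at most $2k$ selections, and $\hat{\mathbf s}=\mathbf s^*$ because $\mathbf A_S$ is injective. □

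**Remark 2.** Take $\pi/(\pi+4)<c<1/2$, and apply independent phases with $d=2$ to the systems of Theorem 4(a). With probability tending to one, OMP succeeds and BP fails on the same real system.

## 5. CONCLUSIONS

For real BP with $2m$ unknowns, the constant $1/4$ of [1] improves to $\sqrt2-1$, and a single random phase improves it no further. Independent phases raise it to $\pi/(\pi+4)$, asymptotically and with high probability on each fixed system, when $\log m=o(k)$. When $m\ge k^{15}$, no randomized linear change of variables of the same size, chosen without seeing the system, has a better worst-case constant. A larger fixed multiple of $m$ unknowns narrows the gap to $1/2$ without closing it. Real OMP with independent phases closes it asymptotically with only $2m$ unknowns. The exponent $15$ has not been optimized, and the best constant for reductions that may inspect $\mathbf A$ remains open.

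## 6. REFERENCES

[1] A. Sharif-Nassab, M. Kharratzadeh, M. Babaie-Zadeh, and C. Jutten, "How to use real-valued sparse recovery algorithms for complex-valued sparse recovery?," in *Proceedings of EUSIPCO*, 2012.

[2] R. Gribonval and M. Nielsen, "Sparse representations in unions of bases," *IEEE Trans. Inform. Theory*, vol. 49, no. 12, pp. 3320–3325, 2003.

[3] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Nat. Acad. Sci.*, vol. 100, no. 5, pp. 2197–2202, 2003.

[4] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inform. Theory*, vol. 50, no. 10, pp. 2231–2242, 2004.

[5] T. T. Cai, L. Wang, and G. Xu, "Stable recovery of sparse signals and an oracle inequality," *IEEE Trans. Inform. Theory*, vol. 56, no. 7, pp. 3516–3522, 2010.

[6] Y. C. Eldar, P. Kuppinger, and H. Bölcskei, "Compressed sensing of block-sparse signals: Uncertainty relations and efficient recovery," arXiv:0906.3173.

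[7] Y. Traonmilin, R. Gribonval, and S. Vaiter, "A theory of optimal convex regularization for low-dimensional recovery," arXiv:2112.03540.

[8] I. Barrodale, L. M. Delves, and J. C. Mason, "Linear Chebyshev approximation of complex-valued functions," *Math. Comp.*, vol. 32, pp. 853–863, 1978.

[9] K. Glashoff and K. Roleff, "A new method for Chebyshev approximation of complex-valued functions," *Math. Comp.*, vol. 36, pp. 233–239, 1981.

[10] J.-J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Trans. Inform. Theory*, vol. 50, no. 6, pp. 1341–1344, 2004.

[11] J. A. Tropp, "Recovery of short, complex linear combinations via $\ell_1$ minimization," *IEEE Trans. Inform. Theory*, vol. 51, no. 4, pp. 1568–1570, 2005.

[12] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, no. 1, pp. 1–24, 2008.

[13] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, vol. 26, no. 2, pp. 193–205, 2001.
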